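\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\mb}{\mathbf}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\title{\bf A Short Convergence Proof for the Mixing-Accelerated\\ Primal-Dual Proximal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence rates of MAP-Pro, the algorithm of Ou, Qiu, Wang and Lu for distributed nonconvex optimization. The primal update is an inexact gradient step on a fixed function, and that function is convex in the dual variable. One application of the descent lemma and one of convexity then yield the $\mathcal{O}(1/T)$ rate and, under the Polyak-{\L}ojasiewicz (P-{\L}) condition, the linear rate, for time-varying mixing polynomials. A two-node example shows that the original theorem is false as printed. We prove it on its entire parameter range, subject to a lower bound on the dual stepsize that is necessary up to a factor of five. Finally, under the conditions used in the original proof, we recover the original constants up to a factor whose order is unavoidable.
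\end{abstract}

\section{INTRODUCTION}

In distributed optimization, the nodes of a network minimize a sum of private cost functions by exchanging messages with their neighbors. For convex costs, methods such as EXTRA \cite{extra} can be analyzed through the distance to a saddle point. For nonconvex costs, this distance need not decrease, and most of the work lies in finding a substitute.

Several substitutes are known. For example, \cite{proxpda,adapd,rpp} add differences of successive iterates to the augmented Lagrangian (AL). The analysis of SUDA \cite{suda} separates the network average from the deviations and transforms a time-invariant iteration matrix into a contraction. In \cite{yi1,yi2}, the cost at the network average is added to a quadratic form in the consensus error and a dual residual. The last two approaches also give linear rates under the P-{\L} condition.

The closest work to ours is \cite{mappro}, which introduces MAP-Pro and adapts the argument of \cite{yi2} to a time-varying polynomial preconditioner. It estimates the four terms of a time-varying Lyapunov function separately and balances the results through ten auxiliary constants. The later framework \cite{upp} also lets the weight matrices vary, an extension that we do not consider.

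In this paper, we choose the quadratic form so that the Lyapunov function is built on an AL in scaled form \cite{boyd}. It does not involve the preconditioner, and its terms need not be estimated separately: each of the two updates costs one inequality. We take the dual residual and the use of the cost at the average from \cite{yi1,yi2,mappro}. Our treatment of an inexact gradient step is standard; see, e.g., \cite{page}. No lemma of these papers is assumed.

The main result of \cite{mappro}, its Theorem~1, needs three corrections, each forced by the example in Section~\ref{sec:example}. The local costs must be smooth, the dual stepsize must not be too small, and the constant in the rate must be enlarged. With these corrections, we prove both of its bounds, for the same error measure and arbitrary initial points. The linear rate follows from the same lemma.

The paper proceeds as follows. Section~\ref{sec:problem} states the problem, Section~\ref{sec:algorithm} rewrites MAP-Pro, and Section~\ref{sec:analysis} presents the rates. Section~\ref{sec:parameters} compares our conditions and constants with those of \cite{mappro}, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes. The rates are proved in full in Appendices~\ref{app:lemma}--\ref{app:pl}; the other two appendices serve the comparison.

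\emph{Notation:} For a symmetric matrix $Q\succeq\mb O$, we write $\|\mb x\|_Q^2=\mb x^{\mathsf T}Q\mb x$. Its pseudoinverse is $Q^\dagger$, and its smallest and largest positive eigenvalues are $\underline\lambda_Q$ and $\bar\lambda_Q$. The matrices $L=\frac1N\mb 1_N\mb 1_N^{\mathsf T}\otimes\mb I_d$ and $K=\mb I-L$ project onto the consensus subspace $\mathcal S\subset\mathbb R^{Nd}$ and onto $\mathcal S^\perp$, respectively.

\section{PROBLEM FORMULATION}\label{sec:problem}

The $N\ge2$ nodes of a connected, undirected graph seek to solve
\[
\min_{x\in\mathbb R^d}\ f(x)=\sum_{i=1}^Nf_i(x).
\]
Node $i$ holds a copy $x_i$ of the decision. We stack the copies into $\mb x\in\mathbb R^{Nd}$ and set $\tilde f(\mb x)=\sum_if_i(x_i)$.

\begin{assumption}\label{as:smooth}
The gradient of $\tilde f$ is $\bar M$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:bounded}
The value $f^*=\inf f$ is finite.
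\end{assumption}

Assumption~\ref{as:smooth} is the one used in the proofs of \cite{mappro} and stated in \cite{upp}. In \cite{mappro} it is stated for $f$ instead of $\tilde f$, which does not suffice \cite{divergence}; see also Section~\ref{sec:example}.

\section{ALGORITHM REFORMULATION}\label{sec:algorithm}

In this section, we identify a function on which MAP-Pro takes gradient steps. Given $\rho,\theta>0$, $\mb x^0\in\mathbb R^{Nd}$ and $\mb q^0\in\mathcal S^\perp$, the algorithm is
\begin{equation}\label{eq:alg}
\mb z^k=\nabla\tilde f(\mb x^k)+\theta\mb q^k+\rho H\mb x^k,\qquad
\mb x^{k+1}=\mb x^k-G^k\mb z^k,\qquad
\mb q^{k+1}=\mb q^k+\rho\tilde H\mb x^{k+1}.
\end{equation}

\begin{assumption}\label{as:H}
The matrices $H,\tilde H$ are symmetric and positive semi-definite, commute, and have null space $\mathcal S$.
\end{assumption}

\begin{assumption}\label{as:G}
For each $k\ge0$, $G^k=\zeta^k\mb I-\eta^kP_{\tau^k}(H)\succ\mb O$, where $\eta^k\ge0$ and $P_{\tau^k}$ is a polynomial without constant term such that $P_{\tau^k}(H)\succeq\mb O$.
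\end{assumption}

In particular, $G^k\preceq\zeta^k\mb I$, $G^kL=LG^k=\zeta^kL$, and $\mb q^k\in\mathcal S^\perp$. As in \cite{mappro}, let $\bar x^k=\frac1N\sum_ix_i^k$ and
\[
\mb g^k=\nabla\tilde f(\mb x^k),\quad \mb g_0^k=\nabla\tilde f(L\mb x^k),\quad
\bar{\mb g}^k=L\mb g^k,\quad \bar{\mb g}_0^k=L\mb g_0^k,\quad
\mb s^k=\mb q^k+\tfrac1\theta\mb g_0^k.
\]
Next, put $A=\rho H$, $C=\theta\rho\tilde H$ and $\mb u^k=\theta A^\dagger\mb s^k$, and define
\[
U(\mb x,\mb u)=\tilde f(L\mb x)-f^*+\tfrac12\|\mb x+\mb u\|_A^2+\tfrac12\|\mb u\|_A^2.
\]
This is a scaled AL with the cost evaluated at the average and the sign of the last term reversed. Since $A\mb u^k=\theta\mb q^k+K\mb g_0^k$, the iteration \eqref{eq:alg} reads
\begin{align}
&\mb x^{k+1}=\mb x^k-G^k\mb z^k,\qquad
\mb z^k-\mb e^k=\bar{\mb g}_0^k+A(\mb x^k+\mb u^k)=\nabla_{\mb x}U(\mb x^k,\mb u^k),\label{eq:primal}\\
&A(\mb u^{k+1}-\mb u^k)=C\mb x^{k+1}+\mb w^k,\label{eq:dual}
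\end{align}
with errors $\mb e^k=\mb g^k-\mb g_0^k$ and $\mb w^k=K(\mb g_0^{k+1}-\mb g_0^k)$. As $L\mb z^k=\bar{\mb g}^k$, Assumption~\ref{as:smooth} gives
\begin{equation}\label{eq:errors}
\|\mb e^k\|\le\bar M\|\mb x^k\|_K,\qquad \|\mb w^k\|\le\zeta^k\bar M\|\bar{\mb g}^k\|.
\end{equation}

\section{CONVERGENCE ANALYSIS}\label{sec:analysis}

In this section, we state the rates under the following conditions: for all $k\ge0$,
\begin{gather}
\bar ML+A\preceq\tfrac12(G^k)^{-1},\qquad C\preceq\tfrac38AG^kA,\label{eq:upper}\\
5\zeta^k\bar M^2\le\underline\lambda_C.\label{eq:lower}
\end{gather}
Condition \eqref{eq:upper} bounds the primal and dual stepsizes from above, and \eqref{eq:lower} bounds the dual stepsize from below. Note that \eqref{eq:upper} implies $C\preceq\frac3{16}A$ and $\underline\zeta:=\inf_k\zeta^k>0$. Let $\beta\in(0,\frac3{16}]$ be the largest number with $C\succeq\beta A$.

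The dual update may increase $U$. We charge this increase to the next primal update by setting
\[
V^k=U(\mb x^k,\mb u^k)-R^k,\qquad
R^k=\langle C\mb x^k,\mb x^k+2\mb u^k\rangle+\tfrac15\|\mb x^k+2\mb u^k\|_C^2.
\]

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{as:smooth}--\ref{as:G} and \eqref{eq:upper}--\eqref{eq:lower}, the iterates of \eqref{eq:alg} satisfy, for all $k\ge0$,
\begin{gather}
V^k-V^{k+1}\ge\tfrac{\zeta^k}2\|\bar{\mb g}_0^k\|^2+\tfrac1{60}\|\mb x^k\|_C^2+\tfrac14\|\mb u^k\|_C^2,\label{eq:descent}\\
\tfrac17\|\mb x^k\|_A^2\le V^k-(f(\bar x^k)-f^*)\le\|\mb x^k\|_A^2+2\|\mb u^k\|_A^2.\label{eq:sandwich}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:lemma}.\end{proof}

Summing \eqref{eq:descent} gives the sublinear rate for the quantities considered in \cite{mappro}, namely
\[
W^k=\|\mb x^k\|_K^2+\|\mb s^k\|_K^2+\|\bar{\mb g}^k\|^2+\|\bar{\mb g}_0^k\|^2,\qquad
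\hat V^k=\|\mb x^k\|_K^2+\|\mb s^k\|_K^2+f(\bar x^k)-f^*.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:G} and \eqref{eq:upper}--\eqref{eq:lower}, for all $T\ge0$,
\begin{equation}\label{eq:main}
\frac1{T+1}\sum_{k=0}^TW^k\le\frac{\sigma_1\hat V^0}{\sigma_2(T+1)},\qquad
f(\bar x^{T+1})-f^*\le\sigma_1\hat V^0,
\end{equation}
where $\sigma_1=\max\{1,\bar\lambda_A,2\theta^2/\underline\lambda_A\}$ and $\sigma_2=\frac1{84}\min\{\underline\lambda_C,\beta\theta^2/\bar\lambda_A,\underline\zeta\}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Next, we add the P-{\L} condition, which turns \eqref{eq:descent} into a contraction.

\begin{assumption}\label{as:pl}
There is $\nu>0$ such that $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x\in\mathbb R^d$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Under Assumptions~\ref{as:smooth}--\ref{as:pl} and \eqref{eq:upper}--\eqref{eq:lower}, for all $k\ge0$,
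\[
\|\mb x^k\|_K^2+f(\bar x^k)-f^*\le(1-\sigma)^k\max\{1,7/\underline\lambda_A\}\,\sigma_1\hat V^0,
\]
where $\sigma=\min\{\beta/60,\ \nu\underline\zeta/N\}\in(0,1)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pl}.\end{proof}

The factor $1/N$, absent from \cite[Theorem~2]{mappro}, is needed because $f$ is a sum. Indeed, if every $f_i=\frac{\bar M}2\|\cdot\|^2$, $\mb x^0\in\mathcal S$ and $\mb q^0=\mb 0$, then $\nu=N\bar M$, and step $k$ multiplies the cost by exactly $(1-\nu\zeta^k/N)^2$.

\section{DISCUSSION OF THE PARAMETERS}\label{sec:parameters}

In this section, we relate Theorem~\ref{thm:main} to \cite[Theorem~1]{mappro}. Let $\tilde D^k=\tilde H(G^kH)^\dagger$, so that $C=\theta\tilde D^kG^kA$. Denote the extreme eigenvalues on $\mathcal S^\perp$ of $A$, $G^k$ and $\tilde D^k$ by $a\le\hat a$, $\gamma\le\hat\gamma$ and $\alpha\le\hat\alpha$, respectively. We omit the index $k$ from scalars, and put $\kappa_1=\hat\gamma/\gamma$, $\kappa_2=\hat a/a$ and $\alpha_*=\inf_k\alpha$. The conditions printed in \cite{mappro} are that, for all $k$,
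\begin{equation}\label{eq:P}\tag{P}
\begin{gathered}
\max\{1,4\kappa_1\bar M^2\}<\theta<a,\qquad \epsilon_3>0,\qquad \hat\gamma<\zeta<\epsilon_7/\epsilon_{10},\\
\hat\gamma<\min_{k\ge0}\Big\{\frac{\epsilon_3}{\epsilon_4},\ \frac{\epsilon_5}{\epsilon_6},\ \frac{\epsilon_7-\kappa_1\epsilon_9}{\epsilon_8},\
\frac{\sqrt{\epsilon_1^2+2\epsilon_2}-\epsilon_1}{2\epsilon_2},\
\frac{\sqrt{\epsilon_1^2+2-1/\xi_1}-\epsilon_1}{2\epsilon_2}\Big\},
\end{gathered}
\end{equation}
where $\xi_1=\frac12(1+\theta/\hat a)$ and
\begin{gather*}
\epsilon_1=\tfrac a{2\kappa_1}+\hat a\hat\alpha,\qquad
\epsilon_2=(\theta+\hat a)\hat a\hat\alpha,\qquad
\epsilon_3=\tfrac a{2\kappa_1}-\tfrac\theta{8\kappa_1}-\hat a\hat\alpha-1-\bar M^2,\\
\epsilon_4=\tfrac92\hat a^2+\hat a\hat\alpha(1+\hat a)+\tfrac14+(3+\tfrac32\hat a)\bar M^2+\epsilon_2,\qquad
\epsilon_5=\tfrac{\theta-1}{2\kappa_1},\qquad
\epsilon_6=5\theta^2+\tfrac12\hat a^2,\qquad \epsilon_7=\tfrac14,\\
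\epsilon_8=\tfrac{\bar M}2+\tfrac{\bar M^2}{\theta\alpha}\big(\tfrac1a+\tfrac1\theta\big),\qquad
\epsilon_9=\tfrac{\bar M^2}{\theta\alpha}\big(\tfrac1{a^2}+\tfrac1{\theta^2}\big)+\tfrac{\bar M^2}{2\theta^2a},\qquad
\epsilon_{10}=\epsilon_8+\epsilon_9/\gamma.
\end{gather*}
The printed conclusion is \eqref{eq:main} with $\sigma_1,\sigma_2$ replaced by
\[
\delta_1=\tfrac12+\xi_1,\qquad
\delta_2=\min_{0\le k\le T}\big\{\hat\gamma(\epsilon_3-\epsilon_4\hat\gamma),\ \hat\gamma(\epsilon_5-\epsilon_6\hat\gamma),\ \zeta(\epsilon_7-\epsilon_{10}\zeta),\ \zeta/4\big\}.
\]

The proof in \cite{mappro} relies on two further inequalities:
\begin{equation}\label{eq:Q}\tag{Q}
4\zeta\bar M^2<\theta\gamma,\qquad 4\zeta\bar M^2(a^{-2}+\theta^{-2})<\theta\alpha^2\gamma.
\end{equation}
The first is imposed at the end of the proof of its Lemma~1. The second follows from $\zeta\epsilon_{10}<\frac14$ when $\alpha$ is replaced by $\alpha^2$ in $\epsilon_9$, which is the coefficient obtained in that proof.

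\begin{proposition}\label{prop:range}
Under Assumptions~\ref{as:H}--\ref{as:G}, \eqref{eq:P} implies \eqref{eq:upper}. Moreover, \eqref{eq:P} and \eqref{eq:Q} together imply \eqref{eq:lower}.
\end{proposition}
\begin{proof}See Appendix~\ref{app:range}.\end{proof}

Thus Theorems~\ref{thm:main}--\ref{thm:pl} cover every printed parameter choice that satisfies \eqref{eq:lower}, including every choice addressed by the original proof.

They also allow larger steps. Suppose $\bar M\ge1$, fix any $\kappa>1$, and choose $\eta^k$ so that $G^k\succeq(\zeta^k/\kappa)\mb I$. Take
\[
a=4\sqrt\kappa\,\bar M,\qquad \zeta^k=\zeta=\frac1{2\hat a},\qquad
\theta=\sqrt{a\hat a},\qquad C=\frac{3a\zeta}{8\kappa}A.
\]
Then $\underline\lambda_C=\beta\theta^2/\hat a=6\zeta\bar M^2$, conditions \eqref{eq:upper}--\eqref{eq:lower} hold, $\sigma_1=2\hat a$, and $\sigma_2=\zeta/84$. The coefficient of $\hat V^0$ in the rate is therefore $\mathcal O(\kappa\kappa_2^2\bar M^2/T)$, compared with $\mathcal O(\kappa_1^3\kappa_2^3\bar M^2/T)$ in \cite[Table~I]{mappro}.

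For other parameters, $\sigma_1/\sigma_2$ can be pessimistic. The following complement, which Theorems~\ref{thm:main}--\ref{thm:pl} do not use, restores the original $\delta_2$.

\begin{proposition}\label{prop:constants}
Under Assumptions~\ref{as:smooth}--\ref{as:G}, \eqref{eq:P} and \eqref{eq:Q}, the bounds \eqref{eq:main} hold with $\sigma_2$ replaced by $\delta_2$ and $\sigma_1$ replaced by $c_0/\alpha_*$, where $c_0$ is an absolute constant.
\end{proposition}
\begin{proof}See Appendix~\ref{app:constants}.\end{proof}

\section{A TWO-NODE EXAMPLE}\label{sec:example}

In this section, we show that the three corrections are needed. We borrow from \cite{divergence} the device of two local costs that cancel. Let $N=2$, $d=1$ and $f_1(x)=-f_2(x)=\frac{\bar M}2x^2$, so that $f\equiv0$. For $\alpha>0$ and $\ell\in(0,2]$, take
\[
\theta=100,\quad\rho=200,\quad\gamma=10^{-4},\quad H=K,\quad\tilde H=\alpha\gamma H,\quad
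G^k=2\gamma\mb I-\gamma H,\quad\bar M^2=10^4\ell\alpha.
\]
Assumptions~\ref{as:smooth}--\ref{as:pl} hold, $\underline\lambda_C=2\alpha$, and $\zeta\bar M^2=\ell\underline\lambda_C$. As $\alpha\to0$, uniformly in $\ell$,
\[
(\epsilon_1,\dots,\epsilon_{10})=(100,\ 0,\ 86.5,\ 180000.25,\ 49.5,\ 70000,\ 0.25,\ 1.5\ell,\ \ell/80,\ 126.5\ell)+o(1).
\]
Hence, for small $\alpha$, \eqref{eq:P} holds with $\delta_1=\frac54$ and $\delta_2>10^{-5}$.

Write $K\mb x^k=r^k(1,-1)^{\mathsf T}$ and $A\mb u^k=y^k(1,-1)^{\mathsf T}$. Here $K\mb e^k=\mb 0$ and $\mb w^k=-\zeta\bar M^2K\mb x^k$, so \eqref{eq:primal}--\eqref{eq:dual} give
\[
r^{k+1}=(1-\gamma\rho)r^k-\gamma y^k,\qquad y^{k+1}=y^k+2\alpha(r^{k+1}-\ell r^k),
\]
with $(r^0,y^0)$ arbitrary. The monic characteristic polynomial $\chi$ of this system satisfies $\chi(1)=2\alpha\gamma(1-\ell)$.

\emph{The dual stepsize.} If $\ell>1$, there is a real eigenvalue larger than $1$, and the consensus error grows exponentially along its eigenvector. Both theorems of \cite{mappro} therefore fail under \eqref{eq:P} alone, and the factor $5$ in \eqref{eq:lower} cannot be lowered below $1$.

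\emph{The smoothness.} The same recursion diverges whenever the curvature of $f_1$ is large enough, with the algorithm parameters fixed. Since $f\equiv0$ throughout, no condition based on the smoothness of $f$ alone can exclude this.

\emph{The constant.} If $\ell=\alpha$ is small, then \eqref{eq:Q} holds as well. As $\alpha\to0$, one eigenvalue tends to $1-\gamma\rho$, so the other, $\lambda$, satisfies $1-\lambda\sim\chi(1)/(\gamma\rho)\sim\alpha/100$. Starting on its eigenvector gives
\[
\sum_{k\ge0}W^k\ge\sum_{k\ge0}\hat V^k=\frac{\hat V^0}{1-\lambda^2}\sim\frac{50}\alpha\hat V^0.
\]
Thus the printed $\delta_1$ is too small even under \eqref{eq:Q}, and the order $1/\alpha_*$ in Proposition~\ref{prop:constants} cannot be improved.

\section{CONCLUSIONS}\label{sec:conclusion}

We have derived the sublinear and linear rates of MAP-Pro from one descent inequality and one convexity inequality for a modified AL. This function does not contain the mixing polynomial, so time variation needs no separate argument. The analysis also identifies the lower bound on the dual stepsize that the original statement omits, and determines it up to a factor of five.

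\section{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:lemma}

We drop the index $k$ and write $+$ for $k+1$.

\emph{Primal step.} The descent lemma for $\tilde f$, together with \eqref{eq:primal} and \eqref{eq:upper}, gives
\begin{align}
U(\mb x^+,\mb u)-U(\mb x,\mb u)
&\le-\langle\mb z-\mb e,G\mb z\rangle+\tfrac12\|G\mb z\|_{\bar ML+A}^2\notag\\
&\le-\tfrac12\|\mb z-\mb e\|_G^2-\tfrac14\|\mb z\|_G^2+\tfrac12\|\mb e\|_G^2\notag\\
&\le-\tfrac\zeta2\|\bar{\mb g}_0\|^2-\tfrac43\|\mb x+\mb u\|_C^2-\tfrac14\|\mb z\|_G^2+\tfrac12\|\mb e\|_G^2.\label{eq:step1}
\end{align}
The last line uses $\|\mb z-\mb e\|_G^2=\zeta\|\bar{\mb g}_0\|^2+\|\mb x+\mb u\|_{AGA}^2$.

\emph{Dual step.} The function $U$ is convex in $\mb u$, with gradient $A(\mb x+2\mb u)$. By \eqref{eq:dual},
\begin{equation}\label{eq:step2}
U(\mb x^+,\mb u^+)-U(\mb x^+,\mb u)\le\langle C\mb x^++\mb w,\ \mb x^++2\mb u^+\rangle\le R^++\tfrac\zeta4\|\bar{\mb g}\|^2.
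\end{equation}
Here we used that $\mb w\in\mathcal S^\perp$, \eqref{eq:errors} and \eqref{eq:lower} give, for every $\mb y$,
\[
\langle\mb w,\mb y\rangle\le\zeta\bar M\|\bar{\mb g}\|\,\|\mb y\|_K\le\tfrac\zeta4\|\bar{\mb g}\|^2+\tfrac15\|\mb y\|_C^2.
\]

Now add \eqref{eq:step1} and \eqref{eq:step2}. Since $\|\mb z\|_G^2=\zeta\|\bar{\mb g}\|^2+\|K\mb z\|_G^2$ and, by expansion,
\[
\tfrac43\|\mb x+\mb u\|_C^2-R=\tfrac7{60}\|\mb x\|_C^2+\tfrac4{15}\|\mb u\|_C^2+\tfrac1{60}\|\mb x-4\mb u\|_C^2,
\]
we obtain
\begin{equation}\label{eq:general}
V-V^+\ge\tfrac\zeta2\|\bar{\mb g}_0\|^2+\tfrac7{60}\|\mb x\|_C^2+\tfrac14\|\mb u\|_C^2+\tfrac14\|K\mb z\|_G^2-\tfrac12\|\mb e\|_G^2.
\end{equation}
This yields \eqref{eq:descent}, because \eqref{eq:errors} and \eqref{eq:lower} imply
\begin{equation}\label{eq:e}
\|\mb e\|_G^2\le\zeta\|\mb e\|^2\le\tfrac15\|\mb x\|_C^2.
\end{equation}

Finally, $R=\|\mb x+\mb u\|_C^2-\|\mb u\|_C^2+\frac15\|\mb x+2\mb u\|_C^2$ lies between $-\|\mb u\|_C^2$ and $\frac75\|\mb x+\mb u\|_C^2$. With $C\preceq\frac3{16}A$, this gives
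\[
\tfrac15\|\mb x+\mb u\|_A^2+\tfrac12\|\mb u\|_A^2\le V-(f(\bar x)-f^*)\le\tfrac12\|\mb x+\mb u\|_A^2+\|\mb u\|_A^2,
\]
and \eqref{eq:sandwich} follows from the Cauchy-Schwarz inequality.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $\|\mb u^k\|_A^2=\theta^2\|\mb s^k\|_{A^\dagger}^2$, we have $\|\mb u^k\|_C^2\ge(\beta\theta^2/\bar\lambda_A)\|\mb s^k\|_K^2$ and, by \eqref{eq:sandwich}, $V^0\le\sigma_1\hat V^0$. From $\bar{\mb g}^k=\bar{\mb g}_0^k+L\mb e^k$ and \eqref{eq:e},
\begin{equation}\label{eq:g}
\zeta^k\|\bar{\mb g}^k\|^2\le2\zeta^k\|\bar{\mb g}_0^k\|^2+\tfrac25\|\mb x^k\|_C^2.
\end{equation}
Hence, by \eqref{eq:descent},
\[
84\sigma_2W^k\le3\zeta^k\|\bar{\mb g}_0^k\|^2+\tfrac75\|\mb x^k\|_C^2+\|\mb u^k\|_C^2\le84(V^k-V^{k+1}).
\]
Summing and using \eqref{eq:sandwich} gives $f(\bar x^{T+1})-f^*+\sigma_2\sum_{k=0}^TW^k\le\sigma_1\hat V^0$, which contains both claims.\qed

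\subsection{Proof of Theorem~\ref{thm:pl}}\label{app:pl}

We have $\|\bar{\mb g}_0^k\|^2=\frac1N\|\nabla f(\bar x^k)\|^2\ge\frac{2\nu}N(f(\bar x^k)-f^*)$ and $C\succeq\beta A$. So \eqref{eq:descent} and the upper bound in \eqref{eq:sandwich} give $V^k-V^{k+1}\ge\sigma V^k$. Thus $V^k\le(1-\sigma)^k\sigma_1\hat V^0$, and the lower bound in \eqref{eq:sandwich} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:range}}\label{app:range}

From $\epsilon_{10}\ge\bar M/2$ we get $\zeta\bar M\le\frac12$. From $\epsilon_3\le\hat a/2$ and $\epsilon_4\ge\frac92\hat a^2$ we get $\hat a\hat\gamma\le\frac19$. These prove the first part of \eqref{eq:upper} on $\mathcal S$ and on $\mathcal S^\perp$, respectively. Next, $\epsilon_3>0$ gives $\hat a\hat\alpha<a/2-\theta/8$. As $\theta<a$,
\[
C=\theta\tilde D^kG^kA\preceq\theta\big(\tfrac a2-\tfrac\theta8\big)G^kK\preceq\tfrac38a^2G^kK\preceq\tfrac38AG^kA.
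\]
Finally, $\beta\ge\theta\alpha\gamma$ for each $k$. Multiplying the two inequalities in \eqref{eq:Q} and taking square roots yields
\begin{equation}\label{eq:product}
4\zeta\bar M^2\sqrt{a^{-2}+\theta^{-2}}<\theta\alpha\gamma\le\beta.
\end{equation}
Since $\theta<a$, it follows that $4\sqrt2\,\zeta\bar M^2<a\beta\le\underline\lambda_C$, which implies \eqref{eq:lower}.\qed

\subsection{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

We apply \eqref{eq:general} after subtracting the transient caused by the initial disagreement. Below, $\lesssim$ hides absolute constants, and unmarked sums run over $k\ge0$. Let $\mu=\sup_k\zeta^k\bar M^2$. By \eqref{eq:P}, \eqref{eq:Q} and \eqref{eq:product},
\begin{equation}\label{eq:facts}
1<\theta<a,\qquad \theta\beta K\preceq\beta A\preceq C\preceq\theta AG^k,\qquad
\beta K\preceq\theta G^k,\qquad \mu\le\min\{\theta\beta,\ \beta/\alpha_*\}.
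\end{equation}
Here $0<\alpha_*<1$, because $2\rho\tilde H\preceq\tilde D^k\preceq\frac12K$ by \eqref{eq:upper} and $\epsilon_3>0$.

\emph{The transient.} Set $\mb p^0=K\mb x^0$, $\mb p^{k+1}=(\mb I-AG^k)\mb p^k$ and $\mb t^k=\sum_{j>k}C\mb p^j$. In a common orthonormal eigenbasis of $H$ and $\tilde H$, we have $|C\mb p^j|\le\theta(|\mb p^j|-|\mb p^{j+1}|)$ coordinatewise. So the series converges, and $|\mb t^k|\le\theta|\mb p^k|$ coordinatewise. Also $\|\mb p^{k+1}\|^2\le\|\mb p^k\|^2-\|\mb p^k\|_{AG^k}^2$, whence
\begin{equation}\label{eq:p}
\beta\sum\|\mb p^k\|^2\le\sum\|\mb p^k\|_{AG^k}^2\le\hat V^0.
\end{equation}

The shifted sequences
\[
\check{\mb x}=\mb x-\mb p,\qquad\check{\mb u}=\mb u+A^\dagger\mb t,\qquad
\check{\mb z}=\mb z-A\mb p,\qquad\check{\mb e}=\mb e-\mb t
\]
satisfy \eqref{eq:primal}--\eqref{eq:dual} with the same $\mb w$, and $L\check{\mb x}=L\mb x$, $L\check{\mb z}=\bar{\mb g}$. The proofs of \eqref{eq:sandwich} and \eqref{eq:general} used no bound on $\mb e$, so both apply to these sequences and their Lyapunov values $\check V^k\ge0$. Since $K\check{\mb x}^0=\mb 0$ and $\|A\check{\mb u}^0\|^2\le2\theta^2\hat V^0$, we have $\check V^0\le5\theta\hat V^0$. By \eqref{eq:e} and \eqref{eq:facts},
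\[
\tfrac12\|\check{\mb e}\|_G^2\le\tfrac12\Big(\tfrac1{\sqrt5}\|\check{\mb x}\|_C+2\sqrt\theta\,\|\mb p\|_{AG}\Big)^2
\le\tfrac{13}{120}\|\check{\mb x}\|_C^2+26\theta\|\mb p\|_{AG}^2.
\]
As $\frac{13}{120}<\frac7{60}$, summing \eqref{eq:general} gives
\[
\sum\big(\zeta^k\|\bar{\mb g}_0^k\|^2+\|\check{\mb x}^k\|_C^2+\|K\check{\mb z}^k\|_{G^k}^2+\|\check{\mb e}^k\|_{G^k}^2\big)\lesssim\theta\hat V^0.
\]
By \eqref{eq:p} and \eqref{eq:g}, the same bound holds for $\sum\|\mb x^k\|_C^2$ and $\sum\zeta^k\|\bar{\mb g}^k\|^2$. Now use \eqref{eq:facts}, the identity $A(\check{\mb x}+\check{\mb u})=K(\check{\mb z}-\check{\mb e})$, and $\|\mb w\|^2\le\mu\zeta\|\bar{\mb g}\|^2$ to get
\begin{equation}\label{eq:three}
\beta\sum\|\mb x^k\|_K^2\lesssim\hat V^0,\qquad
\beta\sum\|A(\check{\mb x}^k+\check{\mb u}^k)\|^2+\frac1\beta\sum\|\mb w^k\|^2\lesssim\theta^2\hat V^0.
\end{equation}

\emph{The dual residual.} Let $B=CA^\dagger\succeq\beta K$, $\mb y^k=A\check{\mb u}^k$ and $\mb h^k=A(\check{\mb x}^{k+1}+\check{\mb u}^{k+1})+B^\dagger\mb w^k$. Then \eqref{eq:dual} reads $\mb y^{k+1}-\mb y^k=B(\mb h^k-\mb y^{k+1})$. Taking the inner product with $2B^\dagger\mb y^{k+1}$ gives
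\[
\|\mb y^{k+1}\|_{B^\dagger}^2-\|\mb y^k\|_{B^\dagger}^2\le\|\mb h^k\|^2-\|\mb y^{k+1}\|^2.
\]
Summing and using \eqref{eq:three}, we find $\beta\sum\|\mb y^k\|^2\lesssim\theta^2\hat V^0$. Since $\theta K\mb s^k=\mb y^k-\mb t^k$, \eqref{eq:p} yields
\begin{equation}\label{eq:s}
\beta\sum\|\mb s^k\|_K^2\lesssim\hat V^0.
\end{equation}

\emph{The average.} The computation in \eqref{eq:step1}, applied to $\tilde f(L\mb x)$ alone, gives
\[
f(\bar x^{k+1})-f(\bar x^k)\le-\tfrac{\zeta^k}2\|\bar{\mb g}_0^k\|^2-\tfrac{\zeta^k}4\|\bar{\mb g}^k\|^2+\tfrac\mu2\|\mb x^k\|_K^2.
\]
Therefore, by \eqref{eq:three} and \eqref{eq:facts},
\begin{equation}\label{eq:average}
f(\bar x^{T+1})-f^*+\sum_{k=0}^T\tfrac{\zeta^k}4\big(\|\bar{\mb g}^k\|^2+\|\bar{\mb g}_0^k\|^2\big)
\lesssim\Big(1+\frac\mu\beta\Big)\hat V^0\lesssim\frac{\hat V^0}{\alpha_*}.
\end{equation}
For $k\le T$, we have $\delta_2\le\zeta^k/4$ and $\delta_2\le\hat\gamma\epsilon_5\le\theta\gamma/2\le\beta/(2\alpha_*)$. Combining \eqref{eq:three}, \eqref{eq:s} and \eqref{eq:average} proves both bounds.\qed

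\end{document}
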